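# Understanding the Limits of DP-SGD on Long-Tailed Data: A Sharp Threshold for Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained with DP-SGD perform poorly on rare subpopulations. Existing theory either analyzes a particular network or bounds the cost of privacy itself. It does not say whether the network, the training algorithm or the privacy guarantee is responsible. We separate these causes in a standard long-tailed model, where each example is a noisy copy of a $d$-dimensional prototype with signal-to-noise ratio $d^{-\kappa}$, and the sample size $n$ is much larger than $d$. We prove that DP-SGD has a sharp threshold at $n^{\kappa/2}$ examples per subpopulation. Below it, the trained model is asymptotically no better than guessing, for every architecture, loss, optimizer and number of steps. Above it, a suitable choice of per-example gradients succeeds. Privacy does not force this threshold: a polynomial-time private algorithm needs only $\tilde O(d^\kappa)$ examples per subpopulation. On power-law data, privacy therefore leaves the exponent of the scaling law unchanged, while DP-SGD at its best multiplies it by exactly $1-\kappa/2$.

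## 1 Introduction

Natural datasets contain many small subpopulations, and accurate models handle them by memorizing a few examples of each (Feldman, 2020; Brown et al., 2021). DP-SGD (Abadi et al., 2016) limits such memorization. Its errors fall mainly on rare and atypical inputs (Bagdasaryan et al., 2019; Carlini et al., 2019).

Zhang et al. (2026) recently studied this effect in a two-layer ReLU network with class-dependent noise. They give upper bounds on the overall and the long-tailed test error, and observe that the second degrades faster with the injected noise. Upper bounds for one network leave the underlying question open: *how much of the tail does DP-SGD necessarily lose, and would another network or another private algorithm keep it?*

One might expect the answer to depend only on the subpopulation itself. Privacy hides groups of about $1/\epsilon$ examples, high dimension adds a factor polynomial in $d$, and larger groups should be learnable. In our model this is right for private learning and wrong for DP-SGD. The number of examples that DP-SGD needs from one subpopulation grows polynomially with the amount of *other* rare data.

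The reason is a conflict between two ways of looking at an example. A gradient is a function of a single input, so it can be expanded in polynomials of that input. There are about $d^\ell$ polynomials of degree $\ell$. When $d^\ell<n$, the sampling fluctuations of the other examples exceed the injected noise and mask the subpopulation. When $d^\ell\ge n$, the subpopulation's mean signal has shrunk by $d^{-\kappa\ell/2}\le n^{-\kappa/2}$, while the injected noise has not shrunk at all. We prove that adaptive feature learning cannot escape this conflict.

Our contributions are the following.

- **A lower bound for every architecture.** For a general model of subpopulations, we bound the accuracy of DP-SGD on a subpopulation by one spectral quantity (Theorem 1). The bound also applies to subpopulations identified by a noise pattern.
- **A sharp threshold, and its cause.** In the signal–noise model the threshold is $n^{\kappa/2\pm o(1)}$ (Theorem 2). Neither clipping alone nor privacy alone produces it (Theorem 3 and Remark 3).
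- **Exact scaling laws.** We determine the best error exponent on power-law data for unrestricted learning, private learning and DP-SGD (Theorem 4).

| Learner | Examples needed per subpopulation | Excess error for frequencies $\propto j^{-1-\alpha}$ |
|---|---|---|
| Non-private | $1$ | $n^{-\frac{\alpha}{1+\alpha}+o(1)}$ |
| Private, polynomial time | $\tilde O(d^\kappa)=n^{o(1)}$ | $n^{-\frac{\alpha}{1+\alpha}+o(1)}$ |
| Best DP-SGD algorithm | $n^{\kappa/2+o(1)}$ | $n^{-(1-\frac\kappa2)\frac{\alpha}{1+\alpha}+o(1)}$ |

## 2 Related Work

**Memorization and long tails.** Feldman (2020) and Sanyal et al. (2022) show that private learners lose accuracy on very small subpopulations. Brown et al. (2021) and Feldman, Kornowski and Lyu (2025) prove memorization lower bounds for cluster models. Our signal–noise model is the Boolean cluster model of the latter paper. These results apply to all algorithms, so they cannot isolate a loss specific to DP-SGD. Deriving learning curves from power-law frequencies follows Hutter (2021). McKenna et al. (2025) study private scaling laws empirically.

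**Feature learning under DP-SGD.** Xu and Chen (2025) explain benign overfitting through class-dependent noise, and Zhang et al. (2026) add privacy to that model. Xu and Chen (2026) prove upper and lower bounds on the test loss of a two-layer CNN trained with DP-SGD. These works fix the architecture and a constant number of groups. The effect studied here needs many groups and $n\gg d^2$.

**Restricted private algorithms.** Qualitative gaps between noisy aggregation and general private computation are known. Cheu and Ullman (2021) prove lower bounds for parity learning and selection under pan-privacy and shuffle privacy. Closest to our algorithmic model, Asi et al. (2026) prove lower bounds for selection from Gaussian-noised sums. Our question is how the many components of one mixture interfere with each other. We know of no earlier sharp threshold for this effect.

**Sources of the techniques.** Matching low-order moments is familiar from statistical query lower bounds (Diakonikolas et al., 2017). Our interpolation between data distributions resembles the hybrid argument of Cheu and Ullman, with a cutoff added to handle reuse of the data. The upper bound for DP-SGD amplifies correlations with polynomials, as in Valiant (2015). Theorem 3 assembles standard tools: propose-test-release (Dwork and Lei, 2009), thresholded histograms (Korolova et al., 2009), and filtering to a well-behaved core (Tsfadia et al., 2022).

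## 3 Problem Setup

**Notations.** Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. We write $\mathrm{TV}$ for total variation distance, $Pg=\int g\,dP$, and $c(\mathbf x,\mathbf v)=\langle\mathbf x,\mathbf v\rangle/d$. Asymptotic notation refers to $n\to\infty$. The number of classes $K\ge2$ is constant.

**Definition 1 (Data generation model).** Let $\{P_{\mathbf u}\}$ be a family of input distributions with a prior on $\mathbf u$. Put $\nu=\mathbb E P_{\mathbf u}$ and $\bar\nu=\nu\otimes\mathrm{Unif}[K]$. Fix frequencies $\pi_0,\pi_1,\dots$ that sum to one.

1. For each $j\ge1$, independently draw $\mathbf u_j$ from the prior and a uniform label $y_j\in[K]$. Subpopulation $j$ has distribution $\mathcal D_j=P_{\mathbf u_j}\otimes\delta_{y_j}$.
2. The training set $\mathcal S$ consists of $n$ independent draws from $\mathcal D=\pi_0\bar\nu+\sum_{j\ge1}\pi_j\mathcal D_j$.

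A draw from $\bar\nu$ is a *one-off example*: it comes from a fresh subpopulation that never recurs. These examples play the role of the singletons in Feldman (2020). We write $N=\lfloor n\pi_0\rfloor$.

In the **signal–noise model**, the prototype $\mathbf u$ is uniform on $\{\pm1\}^d$, and $\mathbf x=\mathbf u\odot\boldsymbol\xi$ is a coordinatewise product. The coordinates of $\boldsymbol\xi$ are independent signs with mean $\rho$.

**Test error.** For a learner with output $f$, let $\mathcal L_j=\mathbb P[f(\mathbf x)\ne y_j]$ for a fresh $\mathbf x\sim P_{\mathbf u_j}$. The probability also covers the subpopulations, the training set and the learner. The overall test error is $\pi_0(1-1/K)+\mathcal E$. Its first term is irreducible, and $\mathcal E=\sum_{j\ge1}\pi_j\mathcal L_j$ is the *excess error*.

**Definition 2 (Differential privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(\mathcal S)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(\mathcal S')\in E]+\delta$ for all events $E$ and all $\mathcal S,\mathcal S'$ that differ in one entry.

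**Definition 3 (DP-SGD algorithm).** Fix a number of steps $T$, sampling rates $q_t\in(0,1]$ and noise multipliers $\sigma_t>0$. On examples $\mathbf z_1,\dots,\mathbf z_n$, step $t$ computes

$$
\mathbf Y_t=\sum_{i=1}^n b_{it}\,\mathrm{clip}_{C_t}\big(\mathbf g_t(\mathbf z_i)\big)+\mathcal N(0,\sigma_t^2C_t^2\mathbf I),
$$

where $\mathrm{clip}_C(\mathbf v)=\mathbf v/\max\{1,\|\mathbf v\|_2/C\}$ and the $b_{it}\sim\mathrm{Bernoulli}(q_t)$ are independent and hidden. The function $\mathbf g_t$ and the threshold $C_t$ may depend in any measurable way on $\mathbf Y_1,\dots,\mathbf Y_{t-1}$ and on a data-independent seed. The dimension of $\mathbf Y_t$ is any finite number. The output classifier is any function of the seed and the transcript $\mathbf Y=(\mathbf Y_t)_{t\le T}$.

Ordinary DP-SGD is the case $\mathbf g_t(\mathbf z)=\nabla\mathcal L(\mathbf W^{(t)},\mathbf z)$. The definition covers every architecture and per-example loss, as well as momentum, Adam, preconditioning and adaptive clipping. It places no limit on computation.

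## 4 Main Results

We first state our conditions, then give the general lower bound, the sharp threshold and its consequences.

**Condition 1.**

(a) *The noise is not negligible.* The $\sigma_t$ are bounded below by a positive constant, and $\sum_tq_t^2/\sigma_t^2=o(\log n)$.

(b) *The signal is weak but identifiable.* The data follow the signal–noise model with $\rho^2=d^{-\kappa}$ for a constant $\kappa\in(0,1/2)$, and $(\log n)^{\omega(1)}\le d\le n^{o(1)}$.

(c) *The tail is long.* $\pi_0\ge n^{-o(1)}$.

Part (a) is mild. The calibration of Abadi et al. (2016) has $Tq^2/\sigma^2=O(\epsilon^2/\log(1/\delta))$ and $\sigma^2=\Omega(\log(1/\delta)/\epsilon)$. It satisfies (a) whenever $\delta\le1/n$ and $\epsilon=o(\log n)$.

The algorithm enters our bound only through

$$
\Gamma_\beta=\exp\Big(\tfrac12\sum_tq_t^2\big(e^{\beta/\sigma_t^2}-1\big)\Big).
$$

Under (a), $\Gamma_\beta=n^{o(1)}$ for each fixed $\beta$. The data model enters through its spectrum.

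**Definition 4 (Spectrum).** A model has spectrum $1=\lambda_1\ge\lambda_2\ge\cdots$ if $L^2(\nu)$ has an orthonormal basis $e_1\equiv1,e_2,\dots$ such that

$$
\mathbb E_{\mathbf u}\big[(P_{\mathbf u}e_a)(P_{\mathbf u}e_b)\big]=\lambda_a\mathbb 1[a=b].
$$

We pad a finite spectrum with zeros and put $\bar\lambda_N=\frac1N\sum_{a\le N}\lambda_a$.

**Theorem 1 (Lower bound for every architecture).** Consider any model with spectrum $(\lambda_a)$, and suppose $N\ge1$ and $n\ge2$. For every DP-SGD algorithm, every $j\ge1$ and every $m\ge2$,

$$
\mathcal L_j\ \ge\ 1-\frac1K-20\,n^{\frac{12}{m-1}}\,\Gamma_{m+1}^2\Big[(n\pi_j)^{1/2}(K\bar\lambda_N)^{1/4}+\frac1n\Big].
$$

This holds even if the algorithm is given all the frequencies and $(\mathbf u_i,y_i)$ for every $i\ne j$.

*Remark 1.* Under Condition 1(a), letting $m$ grow slowly makes the prefactor $n^{o(1)}$. For the calibration above with constant $\epsilon$, taking $m=\log n$ makes it a constant. Thus DP-SGD needs about $\bar\lambda_N^{-1/2}$ examples of a subpopulation. By the last sentence of the theorem, unlimited public pretraining on the rest of the distribution does not help.

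**Theorem 2 (Sharp threshold).** Assume Condition 1(b,c) and fix $\gamma\in(0,1)$. For all large $n$ and all frequencies:

1. **(Below the threshold.)** Every DP-SGD algorithm satisfying Condition 1(a) has $\mathcal L_j\ge1-1/K-n^{-\gamma/4}$ for all $j$ with $n\pi_j\le n^{\kappa/2-\gamma}$.
2. **(Above the threshold.)** For constant $\epsilon\in(0,1]$ and $\delta=n^{-\Theta(1)}$, there is an $(\epsilon,\delta)$-DP DP-SGD algorithm with $\mathcal L_j\le1/n$ for all $j$ with $n\pi_j\ge n^{\kappa/2+\gamma}$. It takes $O(\log n)$ full-batch steps and satisfies Condition 1(a).

Statement 2 uses the freedom in Definition 3: its per-example vectors are polynomial features and histograms, and it decodes the transcript by exhaustive search. It shows that the exponent in Statement 1 is optimal for this class. A particular network may do worse.

*Remark 2 (Noise patterns).* In Xu and Chen (2025) and Zhang et al. (2026), tail examples are recognized by a noise pattern $\mathbf x=\mathbf A\boldsymbol\zeta$. Let $\boldsymbol\zeta$ be standard Gaussian, and let each subpopulation's $\mathbf A$ project onto a uniformly random subspace of dimension $\lceil d^{2\kappa}\rceil$, with $d$ and $\kappa$ as in Condition 1(b). Lemma 2 gives $\bar\lambda_N\le n^{o(1)}N^{-\kappa}$, so Statement 1 holds in this model too. This is so even though the noise correlation ratio between groups of equal size diverges like $d^{1/2-\kappa}$.

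We next show that the threshold is not a cost of privacy.

**Theorem 3 (Private learning of the tail).** Consider the signal–noise model with $\rho^4d\ge C\log n$ and $n\ge C$. For $\epsilon,\delta\in(0,1]$, a polynomial-time $(\epsilon,\delta)$-DP algorithm outputs a two-layer ReLU network such that, for all frequencies,

$$
\mathcal L_j\le\frac1n\qquad\text{whenever}\qquad n\pi_j\ge\frac{C\log^2\big(n/(\epsilon\delta)\big)}{\epsilon^2\rho^2}.
$$

*Remark 3 (What causes the loss).* Clipping alone is also harmless. Take one noiseless full-batch step with the unit vectors $\mathbf g(\mathbf x,y)=\mathbf e_y\otimes(\mathbf x/\sqrt d)^{\otimes\ell}$, where $\ell$ is even and $2^\ell>n$. For each class, this reveals the sum of $c(\mathbf x_i,\mathbf x)^\ell$ over its training examples. Under Condition 1(b), Lemma 3 shows that one example from the test point's subpopulation outweighs all examples from other subpopulations. The loss arises when noise is added to a sum in which each example was processed separately. The algorithm of Theorem 3 compares examples with each other *before* adding noise.

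**Theorem 4 (Scaling laws).** Assume Condition 1(b), with constant $\epsilon\in(0,1]$ and $\delta=n^{-\Theta(1)}$. DP-SGD algorithms are subject to Condition 1(a).

1. **(Power law.)** Let $\pi_j\propto j^{-1-\alpha}$ for $j\ge1$, where $\alpha>0$ is constant, and let $n^{-o(1)}\le\pi_0\le1/2$. The optimal excess error is $n^{-\frac\alpha{1+\alpha}+o(1)}$, both among all learners and among polynomial-time $(\epsilon,\delta)$-DP learners. Among DP-SGD algorithms it is
$$n^{-(1-\frac\kappa2)\frac\alpha{1+\alpha}+o(1)}.$$
2. **(Zipf's law.)** Let $\pi_j\propto1/j$ for $1\le j\le n$, and let $\pi_0=1/\log n$. A polynomial-time private learner has test error $o(1)$. The optimal test error of DP-SGD is $(1-1/K)\kappa/2+o(1)$.
3. **(No one-off examples.)** If $\pi_0=0$ in Statement 1, the first two optimal rates are unchanged. Every DP-SGD algorithm still has $\mathcal E\ge n^{-(1-\frac{\kappa}{2+4\alpha})\frac\alpha{1+\alpha}-o(1)}$.

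*Remark 4 (Disproportionate impact).* In Statement 1, $n$ examples given to DP-SGD are worth at most $n^{1-\kappa/2+o(1)}$ examples given to another private algorithm. The deficit falls on a band of subpopulations with between $n^{o(1)}$ and $n^{\kappa/2}$ examples. On this band DP-SGD guesses, while an equally private learner is almost perfect. The bound $\bar\lambda_N\le3N^{-\kappa}$ of Lemma 2 holds in every dimension, so the band already appears when $n=d^{L}$ for a constant $L>2$.

## 5 Conclusion

In the long-tailed signal–noise model, DP-SGD can learn a subpopulation when it has more than about $n^{\kappa/2}$ examples, and not when it has fewer. No change of architecture removes this threshold, but a change of private algorithm does.

Our results are asymptotic, and we report no experiments. We do not treat correlated noise, other batch samplers, or losses that couple different examples. When $\pi_0=0$ we prove that the exponent of DP-SGD is strictly worse, but we do not determine it.

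## Impact Statement

Poor accuracy on small groups is often attributed to the privacy guarantee. In the model studied here, much of this loss can be avoided without weakening that guarantee.

## References

- Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., Zhang, L. Deep learning with differential privacy. CCS, 2016.
- Asi, H., Feldman, V., Nelson, J., Nguyen, H. L., Talwar, K., Zhou, S. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- Bagdasaryan, E., Poursaeed, O., Shmatikov, V. Differential privacy has disparate impact on model accuracy. NeurIPS, 2019.
- Boucheron, S., Lugosi, G., Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Brown, G., Bun, M., Feldman, V., Smith, A., Talwar, K. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
- Carlini, N., Erlingsson, Ú., Papernot, N. Distribution density, tails, and outliers in machine learning. arXiv:1910.13427, 2019.
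- Cheu, A., Ullman, J. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
- Diakonikolas, I., Kane, D., Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- Dwork, C., Lei, J. Differential privacy and robust statistics. STOC, 2009.
- Dwork, C., Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Feldman, V. Does learning require memorization? A short tale about a long tail. STOC, 2020.
- Feldman, V., Kornowski, G., Lyu, X. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
- Hutter, M. Learning curve theory. arXiv:2102.04074, 2021.
- Korolova, A., Kenthapadi, K., Mishra, N., Ntoulas, A. Releasing search queries and clicks privately. WWW, 2009.
- McKenna, R., et al. Scaling laws for differentially private language models. ICML, 2025.
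- Nelson, E. The free Markoff field. *J. Funct. Anal.*, 1973.
- Sanyal, A., Hu, Y., Yang, F. How unfair is private learning? UAI, 2022.
- Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y., Stemmer, U. FriendlyCore: Practical differentially private aggregation. ICML, 2022.
- Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.
- Wang, F.-Y. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Relat. Fields*, 1997.
- Xu, R., Chen, K. Rethinking benign overfitting in two-layer neural networks. arXiv:2502.11893, 2025.
- Xu, R., Chen, K. Differential privacy in two-layer networks: How DP-SGD harms fairness and robustness. arXiv:2603.04881, 2026.
- Zhang, J., Xie, H., Ding, M., Fu, S., Liu, J., Wang, D. Understanding the impact of differentially private training on memorization of long-tailed data. arXiv:2602.03872, 2026.

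## Appendix A. Key Lemmas

**Lemma 1.** Let $\mathbf G$ be a standard Gaussian vector, and let $\|\cdot\|_{L^p}$ refer to $\mathbf G$.

(i) If $\psi$ is $L$-Lipschitz and $\mathbb E\psi(\mathbf G)=0$, then $\mathbb Ee^{\psi(\mathbf G)}\le e^{L^2/2}$.

(ii) If $m\ge2$ and $\tilde f(\mathbf v)=\mathbb Ef(\mathbf v+\sqrt{m-2}\,\mathbf G)$, then $\|\tilde f(\mathbf G)\|_{L^m}\le\|f(\sqrt{m-1}\,\mathbf G)\|_{L^2}$.

(iii) For $p\ge1$ and $r>0$, $\|f(\mathbf a+\mathbf G)\|_{L^p}\le e^{\|\mathbf a\|^2/(2r)}\|f(\mathbf G)\|_{L^{p+r}}$.

*Proof.* Part (i) is Gaussian concentration (Boucheron et al., 2013, Theorem 5.5). Part (ii) is the hypercontractive inequality of Nelson (1973) with correlation $(m-1)^{-1/2}$.

Part (iii) is the Gaussian case of the Harnack inequality of Wang (1997). To prove it, write $\mathbb E|f(\mathbf a+\mathbf G)|^p=\mathbb E\big[|f(\mathbf G)|^pe^{\langle\mathbf a,\mathbf G\rangle-\|\mathbf a\|^2/2}\big]$ and apply Hölder's inequality with exponents $(p+r)/p$ and $(p+r)/r$. ∎

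**Lemma 2.** In the signal–noise model with $\rho^2=d^{-\kappa}$, $0<\kappa\le1/2$ and $d\ge2$, we have $\bar\lambda_N\le3N^{-\kappa}$. In the model of Remark 2, $\bar\lambda_N\le n^{o(1)}N^{-\kappa}$.

*Proof.* The characters $\chi_A(\mathbf x)=\prod_{a\in A}x_a$ satisfy $P_{\mathbf u}\chi_A=\rho^{|A|}\chi_A(\mathbf u)$. They therefore form an eigenbasis, with eigenvalues $d^{-\kappa|A|}$. At most $2d^\ell$ characters have degree at most $\ell$, so $\lambda_a\le(2/a)^\kappa$. Summing gives $\bar\lambda_N\le2^\kappa N^{-\kappa}/(1-\kappa)\le3N^{-\kappa}$.

For Remark 2, let $r=\lceil d^{2\kappa}\rceil$. The norm of $\mathbf x$ is independent of its direction and of $\mathbf A$, so only functions of the direction contribute. By rotation invariance, spherical harmonics of degree $\ell$ have eigenvalue $\mathbb E\,Q_\ell(\langle\boldsymbol\omega,\boldsymbol\omega'\rangle)$. Here $Q_\ell$ is the Gegenbauer polynomial for dimension $d$ with $Q_\ell(1)=1$, and $\boldsymbol\omega,\boldsymbol\omega'$ are independent and uniform on $\mathbb S^{r-1}$.

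This eigenvalue vanishes for odd $\ell$. For even $\ell$, Gegenbauer's connection formula (NIST DLMF, §18.18) gives the decreasing sequence

$$
\prod_{i=0}^{\ell/2-1}\frac{(1+2i)(d-r+2i)}{(r+2i)(d-1+2i)}\le\ell^{\ell/2}d^{-\kappa\ell}.
$$

The multiplicity lies between $\binom d\ell$ and $d^\ell$. Hence the first $n$ eigenvalues have $\ell\le(1+o(1))\log n/\log d$, for which $\ell^{\ell/2}=n^{o(1)}$. The same count as before finishes the proof. ∎

In the upper bounds we condition on which subpopulation each example belongs to, and write $s_j$ for the number of training examples from subpopulation $j$. Each one-off example is treated as a subpopulation of size one with its own prototype. Put $\Delta=\sqrt{20\log n/d}$. Under Condition 1(b), $\Delta=d^{-1/2+o(1)}=o(\rho^2)$.

**Lemma 3.** Consider the training inputs, one test input, and their prototypes. For large $n$, with probability at least $1-n^{-7}$, the correlation $c(\cdot,\cdot)$ of any two of these vectors is within $\Delta$ of:

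- $\rho$, for an input and its own prototype;
- $\rho^2$, for two inputs from the same subpopulation;
- $0$, in every other case.

*Proof.* Each correlation is an average of $d$ independent signs with the stated mean. By Hoeffding's inequality it deviates by more than $\Delta$ with probability at most $2n^{-10}$. There are $O(n^2)$ pairs. ∎

For odd $\ell\le d/2$, define the unit vector $\boldsymbol\varphi(\mathbf x)=\binom d\ell^{-1/2}(\chi_A(\mathbf x))_{|A|=\ell}$ and the kernel $k(\mathbf x,\mathbf v)=\langle\boldsymbol\varphi(\mathbf x),\boldsymbol\varphi(\mathbf v)\rangle$.

**Lemma 4.** For $\mathbf x,\mathbf v\in\{\pm1\}^d$, write $k=k(\mathbf x,\mathbf v)$ and $c=c(\mathbf x,\mathbf v)$.

(i) $|k|\le\big(5(|c|+\sqrt{\ell/d})\big)^\ell$.

(ii) $|k-c^\ell|\le\ell^2/d$.

(iii) If $c\ge0.99$, then $k\le c$.

(iv) $\mathbb E_{\mathbf x\sim P_{\mathbf u}}k=\rho^\ell k(\mathbf u,\mathbf v)$. Also, $k$ is odd in $\mathbf x$, and $\mathbb Ek^2=\binom d\ell^{-1}$ for uniform $\mathbf x$.

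*Proof.* (i) The number $\binom d\ell k$ is the coefficient of $w^\ell$ in $\prod_a(1+wx_av_a)$. For complex $w$, this product has modulus at most $\exp(|w||c|d+|w|^2d/2)$. On the circle $|w|=\ell/\big(d(|c|+\sqrt{\ell/d})\big)$, the modulus is therefore at most $e^{3\ell/2}\le5^\ell$. Apply Cauchy's estimate and $\binom d\ell\ge(d/\ell)^\ell$.

(ii) Both $k$ and $c^\ell$ are the mean product of $\ell$ random coordinates of $\mathbf x\odot\mathbf v$, sampled without and with replacement respectively. The two sampling laws are within $\ell^2/(2d)$ in total variation.

(iii) The quantity $(1-k)/2$ is the probability that a sample without replacement contains an odd number of minus signs. Given the first $\ell-1$ draws, let $p\le1/2$ be the chance that the last one is a minus sign. The conditional chance of an odd total is $p$ or $1-p$, so it is at least $p$. Finally, $\mathbb Ep=(1-c)/2$.

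(iv) Use $P_{\mathbf u}\chi_A=\rho^\ell\chi_A(\mathbf u)$ and the orthonormality of the characters. ∎

## Appendix B. Training Dynamics Analysis

DP-SGD reuses its data, so its features at step $t$ depend on the examples they are applied to. The following lemma removes this dependence.

**Lemma 5.** Let $n\ge2$, let $\mathcal Q$ be a distribution on examples, and let $\mathcal Q_\theta=\mathcal Q+h_\theta/n$ be a distribution indexed by a random $\theta$. Suppose that

$$
\mathbb E_\theta\Big\|\int g\,dh_\theta\Big\|\le\eta
$$

for every fixed measurable map $g$ into the unit ball of a separable Hilbert space. Let $\mathcal A$ denote the transcript of a DP-SGD algorithm together with its seed. Then for every $m\ge2$,

$$
\mathbb E_\theta\,\mathrm{TV}\big(\mathcal A(\mathcal Q^n),\mathcal A(\mathcal Q_\theta^n)\big)\le8\,n^{\frac{12}{m-1}}\,\Gamma_{m+1}^2\big(\sqrt\eta+1/n\big).
$$

*Proof.* We move continuously from $\mathcal Q$ to $\mathcal Q_\theta$. We construct a statistic $R$ that is small at the start, and show that probability moves slowly wherever $R$ is small.

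Condition on the seed and divide step $t$ by $\sigma_tC_t$. The transcript then satisfies

$$
\mathbf Y=\sum_i\mathbf v(\mathbf z_i,b_i;\mathbf Y)+\mathbf B,\qquad\mathbf v(\mathbf z,b;\mathbf Y)=\big(b_t\phi_t(\mathbf z;\mathbf Y_{<t})\big)_{t\le T},
$$

where $\|\phi_t\|\le1/\sigma_t$ and $\mathbf B$ is standard Gaussian. The same recursion defines a run on any number of examples. Let $\mathbf G,\mathbf G'$ be further independent standard Gaussians of the same dimension, and write $\Gamma=\Gamma_{m+1}$.

Fix $\theta$ and put $h=h_\theta$, a signed measure with $\|h\|_1\le2n$. Define

$$
w_\beta(\mathbf z;\mathbf Y,\mathbf V)=\mathbb E_b\exp\Big(\langle\mathbf v,\mathbf V\rangle-\frac\beta2\|\mathbf v\|^2\Big),\qquad H_\beta(\mathbf Y,\mathbf V)=\int w_\beta(\mathbf z;\mathbf Y,\mathbf V)\,h(d\mathbf z),
$$

where $\mathbf v=\mathbf v(\mathbf z,b;\mathbf Y)$.

**Step 1: two moment facts.** For fixed $\mathbf Y,\mathbf V$ and $\beta'\ge0$, the Gaussian moment generating function gives

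$$
\mathbb E_{\mathbf G'}H_{\beta+\beta'}(\mathbf Y,\mathbf V+\sqrt{\beta'}\,\mathbf G')=H_\beta(\mathbf Y,\mathbf V).\tag{1}
$$

Next consider a run on any dataset, and let $\mathbf V=\mathbf B+\sqrt{\beta-1}\,\mathbf G$. The function $w_\beta$ factorizes as

$$
w_\beta=\prod_t\Big(1-q_t+q_te^{\langle\phi_t,\mathbf V_t\rangle-\beta\|\phi_t\|^2/2}\Big).
$$

The past determines $\phi_t$ and the earlier factors, and $\mathbf V_t\sim\mathcal N(0,\beta\mathbf I)$ is independent of the past. So factor $t$ has conditional second moment $1+q_t^2(e^{\beta\|\phi_t\|^2}-1)$. Consequently, for every fixed $\mathbf z$,

$$
\mathbb E\,w_\beta(\mathbf z;\mathbf Y,\mathbf V)^2\le\Gamma_\beta^2,\qquad\mathbb E\,H_\beta(\mathbf Y,\mathbf V)^2\le4n^2\Gamma_\beta^2.\tag{2}
$$

**Step 2: adding one example.** Put $\mathbf U=\mathbf B+\mathbf G$, and let $p_0$ be the standard Gaussian density. Given the examples and their batch indicators, $(\mathbf Y,\mathbf U)$ has density $p_0(\mathbf B)p_0(\mathbf G)$. In this formula $\mathbf B=\mathbf Y-\sum_i\mathbf v(\mathbf z_i,b_i;\mathbf Y)$ and $\mathbf G=\mathbf U-\mathbf B$.

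At a fixed point $(\mathbf Y,\mathbf U)$, adding an example replaces $(\mathbf B,\mathbf G)$ by $(\mathbf B-\mathbf v,\mathbf G+\mathbf v)$. This multiplies the density by $\exp(\langle\mathbf v,\mathbf B-\mathbf G\rangle-\|\mathbf v\|^2)$. Averaging over the new example's batch indicators gives the factor $w_2(\mathbf z;\mathbf Y,\mathbf B-\mathbf G)$.

For $u\in[0,1]$, let $\mathbb E_u$ and $\mathbb E_u^-$ refer to runs on $n$ and $n-1$ examples drawn from $\mathcal Q+uh/n$. An expectation is linear in the law of each example and symmetric in the examples. Hence, for bounded $\Phi$,

$$
\frac d{du}\mathbb E_u\Phi(\mathbf Y,\mathbf U)=\mathbb E_u^-\big[\Phi(\mathbf Y,\mathbf B+\mathbf G)\,H_2(\mathbf Y,\mathbf B-\mathbf G)\big].\tag{3}
$$

**Step 3: a slowly varying majorant.** Let $M=n^3$ and $\tau=2\log M/(m-1)$. Put $\bar H=\min\{|H_3|,M\}+1/M$ and

$$
R(\mathbf Y,\mathbf V)=\sup_{p\ge1}\ e^{-\tau(p-1)}\big\|\bar H(\mathbf Y,\mathbf V+\mathbf G')\big\|_{L^p(\mathbf G')}.
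$$

This function is positive and finite. It has three properties.

First, take $p=1$ and use (1) together with $|H_3|\le\bar H+H_3^2/M$. This gives

$$
|H_2(\mathbf Y,\mathbf V)|\le R(\mathbf Y,\mathbf V)+M^{-1}\,\mathbb E_{\mathbf G'}H_3(\mathbf Y,\mathbf V+\mathbf G')^2.\tag{4}
$$

Second, Lemma 1(iii) gives $R(\mathbf Y,\mathbf V+\mathbf a)\le e^{\|\mathbf a\|^2/(2r)+\tau r}R(\mathbf Y,\mathbf V)$ for all $r>0$. Optimizing $r$ shows that $\log R$ is $\sqrt{2\tau}$-Lipschitz in $\mathbf V$. For fixed $(\mathbf Y,\mathbf B)$, the function

$$
\mathbf G\mapsto\log R(\mathbf Y,\mathbf B-\mathbf G)-\log R(\mathbf Y,\mathbf B+\mathbf G)
$$

is therefore $2\sqrt{2\tau}$-Lipschitz. It is also odd, so it has mean zero. By Lemma 1(i),

$$
\mathbb E_{\mathbf G}\,\frac{R(\mathbf Y,\mathbf B-\mathbf G)}{R(\mathbf Y,\mathbf B+\mathbf G)}\le e^{4\tau}.\tag{5}
$$

Third, the terms with $p\ge m$ in the supremum are at most $2Me^{-\tau(m-1)}=2/M$. For $p\le m$, bound the $L^p$ norm by the $L^m$ norm and apply (1) and Lemma 1(ii). We obtain

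$$
R(\mathbf Y,\mathbf V)\le\big\|H_{m+1}(\mathbf Y,\mathbf V+\sqrt{m-1}\,\mathbf G')\big\|_{L^2(\mathbf G')}+3/M.\tag{6}
$$

**Step 4: the majorant is small at $u=0$.** In the run on $\mathcal Q^n$, define the random variable

$$
g(\mathbf z)=\Gamma^{-1}\,w_{m+1}\big(\mathbf z;\mathbf Y,\mathbf U+\sqrt{m-1}\,\mathbf G'\big).
$$

By (2), it lies in the unit ball of the $L^2$ space of $(\mathbf Y,\mathbf U,\mathbf G')$. This run does not involve $\theta$, so $g$ is a fixed map. Inequality (6), Jensen's inequality and the hypothesis yield

$$
\mathbb E_\theta\,\mathbb E_0R(\mathbf Y,\mathbf U)\le\Gamma\eta+3/M.\tag{7}
$$

**Step 5: interpolation.** Let $F(\mathbf Y)\in[0,1]$ be any test, which may depend on $\theta$. For $\vartheta>0$, apply (3) to $\Phi=F\cdot\mathbb 1[R(\mathbf Y,\mathbf U)\le\vartheta]$. We have $\Phi\le\min\{1,\vartheta/R(\mathbf Y,\mathbf U)\}$. So (4), (5) and (2) with $\beta=3$ give

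$$
\Big|\frac d{du}\mathbb E_u\Phi\Big|\le\vartheta e^{4\tau}+\frac{4\Gamma^2}n.
$$

Since $\Phi\le F\le\Phi+R(\mathbf Y,\mathbf U)/\vartheta$, it follows that

$$
\mathbb E_0F-\mathbb E_1F\le\frac{\mathbb E_0R(\mathbf Y,\mathbf U)}\vartheta+\vartheta e^{4\tau}+\frac{4\Gamma^2}n.
$$

Take the supremum over $F$, average over $\theta$, apply (7), and optimize $\vartheta$. The expected total variation distance is at most $2e^{2\tau}\sqrt{\Gamma\eta+3n^{-3}}+4\Gamma^2/n$. Since $e^{2\tau}=n^{12/(m-1)}$ and $\Gamma\ge1$, the lemma follows. ∎

## Appendix C. Test Error Analysis

### C.1 Proof of Theorem 1

We cancel the first $N$ spectral components of subpopulation $j$ by an undetectable change in the law of the one-off examples. Lemma 5 then hides the remaining components.

Condition on all other subpopulations, and write $\theta=(\mathbf u,y_j)$ with $\mathbf u=\mathbf u_j$. Put $s=n\pi_j$ and $\eta_0=s\sqrt{K\bar\lambda_N}$. We may assume $s>0$ and $\eta_0\le1$, since otherwise the claim is immediate. The reference distribution

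$$
\mathcal Q=\mathcal D-\pi_j\mathcal D_j+\pi_j\bar\nu
$$

does not depend on $\theta$. A classifier trained on $\mathcal Q^n$ therefore has error exactly $1-1/K$ on subpopulation $j$, on average over $\theta$.

**The leading components.** Define

$$
f_{\mathbf u}=\sum_{a\le N}(P_{\mathbf u}e_a)\,e_a,\qquad\psi(\mathbf x,y)=Kf_{\mathbf u}(\mathbf x)\mathbb 1[y=y_j]-1.
$$

Since $e_1\equiv1$, we have $\bar\nu\psi=0$. With norms taken under $\bar\nu$,

$$
\mathbb E_\theta\|\psi\|_2^2\le KN\bar\lambda_N=N\eta_0^2/s^2.\tag{8}
$$

To keep densities nonnegative, truncate and recenter. Let $\psi'=\psi\,\mathbb 1[|\psi|\le\pi_0/(2\pi_j)]$ and $\bar\psi=\psi'-\bar\nu\psi'$. Then

$$
|\bar\psi|\le\frac{\pi_0}{\pi_j},\qquad\|\bar\psi\|_2\le\|\psi\|_2,\qquad\|\psi-\bar\psi\|_1\le2\|\psi-\psi'\|_1\le\frac{4s}N\|\psi\|_2^2.\tag{9}
$$

Because $\mathcal D\ge\pi_0\bar\nu$, the measure $\mathcal Q_\theta=\mathcal D-\pi_j\bar\psi\,\bar\nu$ is a probability distribution. For the same reason,

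$$
n\,\chi^2(\mathcal Q_\theta\,\|\,\mathcal D)\le\frac{n\pi_j^2}{\pi_0}\|\bar\psi\|_2^2\le\frac{s^2}N\|\psi\|_2^2.
$$

Relative entropy is at most $\chi^2$ and adds over independent examples. Pinsker's inequality and (8) give

$$
\mathbb E_\theta\,\mathrm{TV}(\mathcal Q_\theta^n,\mathcal D^n)\le\eta_0.\tag{10}
$$

**The remaining components.** We have

$$
h_\theta=n(\mathcal Q_\theta-\mathcal Q)=s\,(P_{\mathbf u}-f_{\mathbf u}\nu)\otimes\delta_{y_j}+s\,(\psi-\bar\psi)\,\bar\nu.
$$

For a bounded scalar function $g=\sum_ag_ae_a$, Definition 4 gives

$$
\mathbb E_{\mathbf u}\Big(\int g\,d(P_{\mathbf u}-f_{\mathbf u}\nu)\Big)^2=\sum_{a>N}\lambda_ag_a^2\le\bar\lambda_N\|g\|_{L^2(\nu)}^2.
$$

Now let $g$ take values in the unit ball of a Hilbert space. Apply this inequality to each coordinate of $g(\cdot,y_j)$ and sum over coordinates. The first part of $h_\theta$ then contributes at most $s\bar\lambda_N^{1/2}\le\eta_0$ to $\mathbb E_\theta\|\int g\,dh_\theta\|$. By (8) and (9), the second part contributes at most $4\eta_0^2$. So Lemma 5 applies with $\eta=5\eta_0$.

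Together with (10), the transcripts on $\mathcal D^n$ and $\mathcal Q^n$ have expected total variation distance at most

$$
\eta_0+8n^{\frac{12}{m-1}}\Gamma_{m+1}^2\big(\sqrt{5\eta_0}+1/n\big)\le20\,n^{\frac{12}{m-1}}\Gamma_{m+1}^2\big(\sqrt{\eta_0}+1/n\big).
$$

For each $\theta$, the error on $\mathcal D_j$ is a $[0,1]$-valued function of the seed and transcript. This proves the theorem. ∎

### C.2 Proof of Statement 1 in Theorem 2

By Lemma 2 and $N=n^{1-o(1)}$, the bracket in Theorem 1 is at most $n^{-\gamma/2+o(1)}$. Choose a constant $m$ with $12/(m-1)\le\gamma/8$. Condition 1(a) gives $\Gamma_{m+1}=n^{o(1)}$, so the subtracted term is at most $n^{-\gamma/4}$ for large $n$. ∎

### C.3 Proof of Statement 2 in Theorem 2

Let $\ell$ be the least odd integer with $\binom d\ell\ge n$. From $(d/\ell)^\ell\le\binom d\ell\le d^\ell$ and Condition 1(b),

$$
\ell=(1+o(1))\frac{\log n}{\log d}\to\infty,\qquad\ell=d^{o(1)},\qquad C^\ell=n^{o(1)},\qquad\rho^\ell=n^{-\kappa/2+o(1)}.
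$$

**Algorithm.** We recover the prototypes from the most frequent to the least. Keep a store of labelled vectors, initially empty. Call an example *active* if $c(\mathbf x,\mathbf v)<\rho/2$ for every stored $\mathbf v$. For each level $L=n,n/2,n/4,\dots$ with $L\ge n^{\kappa/2+\gamma}/8$, take two full-batch steps.

1. Release $\mathbf Y=\sum_{i\text{ active}}\boldsymbol\varphi(\mathbf x_i)+\sigma\mathbf G$, and put $f(\mathbf v)=\langle\mathbf Y,\boldsymbol\varphi(\mathbf v)\rangle/(L\rho^\ell)$. Let $\mathcal V$ consist of those $\mathbf v\in\{\pm1\}^d$ that have $f(\mathbf v)\ge1/2$ and maximize $f$ over $\{\mathbf v':c(\mathbf v,\mathbf v')\ge0.99\}$.
2. Release a histogram indexed by pairs $(\mathbf v,y)$, with $\mathcal N(0,\sigma^2)$ noise in each cell. Each active example $(\mathbf x,y)$ votes for $(\mathbf v,y)$, where $\mathbf v$ is the first element of $\mathcal V$ with $c(\mathbf x,\mathbf v)\ge\rho/2$, if there is one. Store each pair with $\mathbf v\in\mathcal V$ whose noisy count is at least $3L/2$.

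On a test input, predict the label of a stored $\mathbf v$ with $c(\mathbf x,\mathbf v)\ge\rho/2$.

Every per-example vector has norm at most one, and $T=O(\log n)$. With $\sigma=C\sqrt{T\log(1/\delta)}/\epsilon=n^{o(1)}$, composition of Gaussian mechanisms gives $(\epsilon,\delta)$-DP. Condition 1(a) also holds.

For the next two lemmas, fix a level $L$ and a set $J$ of subpopulations with $s_j\le4L$, chosen independently of the prototypes and inputs. Define $f$ and $\mathcal V$ using exactly the examples of $J$. Put $a_j=s_j/L\le4$ and $c_0=d^{-1/10}$, and let

$$
I(\mathbf v)=\{j\in J:|c(\mathbf u_j,\mathbf v)|>c_0\}.
$$

**Lemma 6.** With probability $1-O(e^{-d})$, every $\mathbf v\in\{\pm1\}^d$ satisfies

$$
\Big|f(\mathbf v)-\sum_{j\in I(\mathbf v)}a_jk(\mathbf u_j,\mathbf v)\Big|\le d^{-2}.
$$

*Proof.* Fix $\mathbf v$. By Lemma 4(iv) there are three error terms. We bound each with failure probability $O(e^{-2d})$.

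*Injected noise.* Its contribution is at most $2\sigma\sqrt d/(L\rho^\ell)$.

*Sampling noise.* Given the prototypes, $\sum_ik(\mathbf x_i,\mathbf v)$ is a sum of independent variables in $[-1,1]$. Its variance is at most

$$
V=\sum_{j\in J}s_j\,\mathbb E_{\mathbf x\sim P_{\mathbf u_j}}k(\mathbf x,\mathbf v)^2.
$$

Under every $P_{\mathbf u}$, the $L^{2\ell}$ norm of $c(\mathbf x,\mathbf v)$ is at most $\rho+C\sqrt{\ell/d}$, and $\sqrt{\ell/d}=o(\rho)$. By Lemma 4(i), each term of $V$ is thus at most $4L(10\rho)^{2\ell}$. These terms are independent and nonnegative, and $\mathbb EV\le n/\binom d\ell\le1$.

Bernstein's inequality gives $V\le2+CdL(10\rho)^{2\ell}$. A second application, now conditional on the prototypes, bounds the contribution of sampling noise to $f$ by

$$
\frac{Cd\,\big(1+\sqrt L\,(10\rho)^\ell\big)}{L\rho^\ell}.
$$

*Distant prototypes.* The terms $a_jk(\mathbf u_j,\mathbf v)\mathbb 1[j\notin I(\mathbf v)]$ are independent. They are centered because they are odd in $\mathbf u_j$. Each is at most $4(10c_0)^\ell=n^{-1/10+o(1)}$ in absolute value, and their total variance is at most $\sum_ja_j^2/n\le4/L$. Bernstein's inequality bounds the absolute value of their sum by $C\sqrt{d/L}+dn^{-1/10+o(1)}$.

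All three bounds are $n^{-\Omega(1)}$, since $L\rho^\ell\ge n^{\gamma-o(1)}$ and $d=n^{o(1)}$. Their sum is thus below $d^{-2}$. A union bound over the $2^d$ vectors $\mathbf v$ finishes the proof. ∎

**Lemma 7.** On the events of Lemmas 3 and 6,

$$
\{\mathbf u_j:j\in J,\ s_j\ge L\}\subseteq\mathcal V\subseteq\{\mathbf u_j:j\in J\}.
$$

*Proof.* Fix $\mathbf v$, and write $I=I(\mathbf v)$ and $c_j=c(\mathbf u_j,\mathbf v)$. The Gram matrix of $\{\mathbf u_j/\sqrt d\}_{j\in I}$ has norm at most $1+|I|\Delta$. Hence $|I|c_0^2\le\sum_Ic_j^2\le1+|I|\Delta$. Since $\Delta\le c_0^2/2$, we obtain

$$
|I|\le2/c_0^2,\qquad\sum_{j\in I}c_j^2\le2.\tag{11}
$$

*Claim A: if $f(\mathbf v)\ge1/2$, then some $j\in J$ has $c_j\ge0.99$ and $a_j\ge1/3$.*

By Lemma 4(ii), (11) and the oddness of $\ell$, the indices in $I$ with $c_j<0.99$ contribute at most $8(0.99)^{\ell-2}+8\ell^2/(c_0^2d)=o(1)$. At most one index has $c_j\ge0.99$, because the prototypes are nearly orthogonal. That index contributes at most $a_j$. The claim follows from Lemma 6.

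*Claim B: if $a_j\ge1/3$, $\mathbf v\ne\mathbf u_j$ and $c_j=1-\omega\ge0.99$, then $f(\mathbf v)<f(\mathbf u_j)$.*

For $i\in I\setminus\{j\}$ we have $c_0<|c_i|\le\Delta+\omega$. This forces $\omega\ge\Delta$, so $|c_i|\le2\omega$. By Lemma 4(i) and (11), these indices contribute at most

$$
4\sum_{i\in I\setminus\{j\}}(10|c_i|)^\ell\le800\,(20\omega)^{\ell-2}=o(\omega),
$$

where we used $20\omega\le1/5$. Lemma 4(iii) then gives $f(\mathbf v)\le a_j(1-\omega)+o(\omega)+d^{-2}$. On the other hand $I(\mathbf u_j)=\{j\}$, so $f(\mathbf u_j)\ge a_j-d^{-2}$. The claim follows because $\omega\ge2/d$.

If $a_j\ge1$, then $f(\mathbf u_j)\ge1/2$ and Claim B shows that $\mathbf u_j\in\mathcal V$. If $\mathbf v\in\mathcal V$, Claim A supplies an index $j$, and Claim B forces $\mathbf v=\mathbf u_j$. ∎

**Induction over the levels.** On the event of Lemma 3 the prototypes are distinct. We may therefore generate in advance, independently of the data, the histogram noise in the cells $(\mathbf u_j,y)$ at every level. Let $\zeta_{L,j}$ be the noise in cell $(\mathbf u_j,y_j)$ at level $L$. With probability at least $1-n^{-7}$, all these noise variables, for all labels and levels, are smaller than $L/2$ in absolute value.

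Let $J_n$ contain all nonempty subpopulations, and define

$$
J_{L/2}=\{j\in J_L:s_j+\zeta_{L,j}<3L/2\}.
$$

These sets depend only on the counts and the histogram noise. Every $j\in J_L$ has $s_j\le4L$, and every $j\in J_L\setminus J_{L/2}$ has $s_j>L$. So Lemmas 6 and 7 apply to each $J_L$.

We claim that before level $L$ the store is $\{(\mathbf u_j,y_j):j\in J_n\setminus J_L\}$. This is true at $L=n$. If it holds at $L$, Lemma 3 shows that the active examples are exactly those of $J_L$. By Lemma 7, $\mathcal V$ contains only prototypes from $J_L$, and it contains all those with $s_j\ge L$. By Lemma 3, each listed $\mathbf u_j$ receives $s_j$ votes with its own label and none with another label. The algorithm therefore stores exactly the pairs indexed by $J_L\setminus J_{L/2}$, which proves the claim.

The last level has $L<n^{\kappa/2+\gamma}/4$, so every subpopulation with $s_j\ge n^{\kappa/2+\gamma}/2$ is eventually stored. By a Chernoff bound, this includes any given $j$ with $n\pi_j\ge n^{\kappa/2+\gamma}$, except with probability $n^{-7}$. Lemma 3 shows that its test input is classified correctly. The failure probabilities sum to less than $1/n$. ∎

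### C.4 Proof of Theorem 3

Join two examples by an edge if they have the same label and correlation at least $\rho^2/2$. Call a dataset *clustered* if this graph is a disjoint union of cliques, or equivalently has no induced path on three vertices. Every subset of a clustered dataset is clustered. Set

$$
\Lambda=\Big\lceil\frac2\epsilon\log\frac{n^2}\delta\Big\rceil,\qquad\epsilon_0=\frac\epsilon{40\Lambda},\qquad\delta_0=\frac\delta{40\Lambda},\qquad\sigma=\frac2{\epsilon_0}\sqrt{2\log\frac2{\delta_0}},\qquad b=\sqrt{20\log n}.
$$

**Algorithm.**

1. Minimize $\sum_it_i$ over $t\ge0$, subject to $t_i+t_{i'}+t_{i''}\ge1$ for every induced three-vertex path. Call the optimal value $\mathrm{LP}(\mathcal S)$. If $\mathrm{LP}(\mathcal S)+\mathrm{Lap}(2/\epsilon)>\Lambda$, output the zero network.
2. Delete the examples with $t_i\ge1/3$. This removes at most $3\,\mathrm{LP}(\mathcal S)$ examples and leaves a clustered dataset.
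3. For each remaining clique $Q$, test whether $|Q|+\mathrm{Lap}(2/\epsilon_0)>1+(2/\epsilon_0)\log(1/\delta_0)$. If so, release its label $y_Q$ and $\mathbf v_Q=\sum_{i\in Q}\mathbf x_i+\mathcal N(0,\sigma^2d\,\mathbf I)$. The releases form an unordered set.
4. Predict $\arg\max_yF_y(\mathbf x)$, where the sum below runs over released cliques:
$$F_y(\mathbf x)=\sum_{Q:\,y_Q=y}\max\Big\{0,\frac{\langle\mathbf v_Q,\mathbf x\rangle}{\|\mathbf v_Q\|}-b\Big\}.$$

The linear program has $O(n^3)$ constraints, so the running time is polynomial.

**Privacy.** First consider Step 3 on two clustered datasets that differ by one added example. If that example forms its own clique, it is released with probability at most $\delta_0$. Otherwise it changes the size of one clique by $1$ and its sum by a vector of norm $\sqrt d$. In either case the outputs are $(\epsilon_0,\delta_0)$-indistinguishable, by the Laplace and Gaussian mechanisms (Dwork and Roth, 2014).

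Now let $\mathcal S,\mathcal S'$ be arbitrary neighbors. Their LP values differ by at most one, since we can set $t_i=1$ at the changed entry. The test in Step 1 is thus $(\epsilon/2,0)$-DP. There are two cases.

- If both values are at least $2\Lambda$, each run outputs the zero network with probability at least $1-\delta$.
- Otherwise both values are at most $3\Lambda$, and each run deletes at most $9\Lambda$ examples. Passing through their common part connects the two reduced datasets by at most $20\Lambda$ additions and deletions. Every intermediate dataset is clustered. Chaining the one-example guarantee gives parameters $(20\Lambda\epsilon_0,\ 20\Lambda e^{1/2}\delta_0)$, which are at most $(\epsilon/2,\delta)$. We then compose with Step 1.

In both cases the $(\epsilon,\delta)$-DP inequality holds.

**Accuracy.** We have $\Delta<\rho^2/2$. On the event of Lemma 3, the cliques are exactly the sampled subpopulations. Hence $\mathrm{LP}(\mathcal S)=0$ and nothing is deleted. Step 1 passes except with probability $n^{-2}$.

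Fix $j$ as in the theorem and put $s=s_j$. With probability $1-O(n^{-2})$, we have $s\ge n\pi_j/2$ and clique $j$ is released. Taking the constant in the theorem large enough ensures $s\ge C'\sigma b/\rho^2$ for any desired constant $C'$.

For each nonempty subpopulation $i$, let $\mathbf v_i$ be its noisy sum and $\mathbf w_i=\mathbf v_i/\|\mathbf v_i\|$. Let $\mathbf x\sim P_{\mathbf u_j}$ be the test input. For $i\ne j$, this input is uniform and independent of $\mathbf w_i$. So $\mathbb P[\langle\mathbf w_i,\mathbf x\rangle>b]\le n^{-10}$, and with probability at least $1-n^{-9}$ no other neuron fires.

Given $\mathbf u_j$, write $\mathbf v_j=s\rho\,\mathbf u_j+\mathbf r$. The coordinates of $\mathbf r$ are independent, centered and sub-Gaussian with variance proxy $V=s+\sigma^2d$. With probability $1-O(n^{-10})$, both $|\langle\mathbf r,\mathbf u_j\rangle|\le b\sqrt{dV}$ and $\|\mathbf r\|\le C\sqrt{dV}$. Writing $A=s\rho/\sqrt V$, we get

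$$
\rho\,\langle\mathbf w_j,\mathbf u_j\rangle\ge\rho\,\frac{A\sqrt d-b}{A+C}.
$$

The right side exceeds $2b$ once $\rho\sqrt d\min\{A,1\}$ is a large enough multiple of $b$. This holds because $\rho\sqrt d\ge\rho^2\sqrt d$ is such a multiple by assumption, and

$$
\rho\sqrt d\,A\ge\frac1{\sqrt2}\min\big\{\rho^2\sqrt{sd},\ s\rho^2/\sigma\big\}.
$$

Hoeffding's inequality now gives $\langle\mathbf w_j,\mathbf x\rangle\ge\rho\langle\mathbf w_j,\mathbf u_j\rangle-b>b$, except with probability $n^{-10}$. So neuron $j$ fires and the prediction is correct. The total failure probability is $O(n^{-2})\le1/n$. ∎

### C.5 Proof of Theorem 4

For a constant $a\in[0,1)$, let $\mu(a)$ be the total frequency of the subpopulations with $n\pi_j\le n^a$. For every small constant $\gamma>0$ we have four bounds.

- Every learner has $\mathcal E=\Omega(\mu(0))$. A subpopulation with $n\pi_j\le1$ is absent from $\mathcal S$ with probability at least $1/4$, and its label is then independent of the prediction.
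- The learner of Theorem 3 has $\mathcal E\le\mu(\gamma)+1/n$, since its threshold is $n^{o(1)}$.
- Under Condition 1(c), every DP-SGD algorithm has $\mathcal E\ge(1-1/K-o(1))\,\mu(\kappa/2-\gamma)$.
- Some DP-SGD algorithm has $\mathcal E\le(1-1/K)\,\mu(\kappa/2+\gamma)+O(1/n)$.

For the last bound, use the algorithm of Appendix C.3 and guess a fixed label when no stored vector matches. On the good event there, a test input is classified correctly if its subpopulation is stored, and receives the fixed label otherwise. The sets $J_L$ are independent of the labels, so this guess is right with probability $1/K$.

**Statement 1.** The condition $n\pi_j\le n^a$ holds from an index of order $n^{(1-a)/(1+\alpha)}$ onwards. Hence $\mu(a)=\Theta(n^{-(1-a)\alpha/(1+\alpha)})$. Substitute this into the four bounds and let $\gamma\to0$.

**Statement 2.** Harmonic sums give $\mu(a)=a+o(1)$, and the irreducible error is $o(1)$. Again let $\gamma\to0$.

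**Statement 3.** The first two bounds do not use $\pi_0$. For DP-SGD, put $j_0=n^{2/(1+2\alpha)+\gamma}$. The probability that some subpopulation beyond $j_0$ appears twice in $\mathcal S$ is at most $n^2\sum_{j>j_0}\pi_j^2=o(1)$. Replacing these subpopulations by one-off examples therefore changes each $\mathcal L_j$ with $j\le j_0$ by $o(1)$, uniformly in $j$.

The modified model has $N=\Theta(n^{1/(1+2\alpha)-\alpha\gamma})$. As in Appendix C.2, Theorem 1 and Lemma 2 give $\mathcal L_j\ge1-1/K-o(1)$ whenever $j\le j_0$ and $n\pi_j\le n^a$, where

$$
a=\frac\kappa2\Big(\frac1{1+2\alpha}-\alpha\gamma\Big)-\gamma.
$$

Since $j_0\gg n^{1/(1+\alpha)}$, these subpopulations have total frequency $\Theta(n^{-(1-a)\alpha/(1+\alpha)})$. Letting $\gamma\to0$ completes the proof. ∎
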